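# Infeasible Evaluations in Convex Programming with Lipschitz Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasible direction methods keep their iterates feasible, but they evaluate the constraints at infeasible trial points. We determine how many such evaluations are unavoidable for convex programs in $n\ge2$ variables with a Lipschitz continuous black-box feasibility constraint. Let $\kappa$ be the Lipschitz constant times the radius of the domain, divided by the slack of a given starting point.

For fixed accuracy and a budget of $N$ first order evaluations, with $n\ln\kappa\lesssim N\lesssim\kappa$, the optimal number of infeasible evaluations is of exact order

$$n\ln\left(1+\frac{\kappa^2}{nN^2}\right).$$

A deterministic cutting plane method attains this order. The lower bound holds for randomized methods, even with a linear objective and one constraint with Lipschitz gradient.

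For deterministic methods and $n\geq 8$, we also determine the dependence on the accuracy $\varepsilon$, up to logarithmic factors and for $N\gtrsim n$. The optimal number is $\min\{n,(\kappa/\varepsilon N)^2\}$ until $N$ reaches $\kappa\min\{n,\varepsilon^{-2/3}\}$, where it drops to zero. Only evaluations are counted, not arithmetic operations.

## 1. INTRODUCTION

This paper studies how the total number of evaluations of an optimization method is related to the number it spends at infeasible points. We consider the convex program

$$\begin{array}{lll}\min\limits_x & f(x) & x\in X\subset\mathbb R^n\\ \text{s.t.} & c_j(x)\le0, & j=1,\dots,m_c\\ & e(x)\le0 & \end{array}\tag{1.1}$$

The set $X$ is known. The functions are black boxes, and $f$ and the regular constraints $c_j$ are defined only on

$$F:=\{x\in X\mid e(x)\le0\}.$$

Several feasibility constraints are combined into $e$ by taking their maximum.

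The question comes from the thesis of Lehmann [9]. It observes that feasible SQP methods, see Panier and Tits [14] and Lawrence and Tits [8], and Svanberg's GCMMA [16] all need evaluations outside the feasible set. The method SCPF of the thesis passes the feasibility constraints to its subproblems, on the assumption that they are cheap. In (1.1), such constraints belong to $X$. This leaves open whether infeasible evaluations can be avoided, or at least made rare, when a feasibility constraint is an expensive black box.

For $n=1$ they can be made rare. The familiar egg-dropping strategy locates an end point of $F\subset[-1,1]$ up to $1/\kappa$ with $O(k\kappa^{1/k})$ evaluations, of which at most $k$ are infeasible. We show that no such saving exists for $n\ge2$. The answer is expressed by

$$\Gamma(J):=n\ln\left(1+J^2/n\right).\tag{1.2}$$

For $J^2\le n$ and for $J\ge n$, this is the order of the classical complexity of minimizing a 1-Lipschitz convex function on the unit ball to accuracy $1/J$, see Nemirovski and Yudin [13]. For the problem class of Definition 1 we prove the following.

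1. Let $\varepsilon\le1/8$ be fixed and $C_\varepsilon n\ln\kappa\le N\le10^{-4}\kappa$. Then $\Theta(\Gamma(\kappa/N))$ infeasible evaluations are necessary and sufficient, for deterministic and for randomized methods (Theorem 5.1).
2. Let $\kappa\ge\max\{n^2,10^8\}$ and $1/\kappa\le\varepsilon\le1/8$. Even with a budget of $\sqrt\kappa$ evaluations, $\Omega(n\ln\kappa)$ of them must be infeasible. This is the order of *all* evaluations of the center of gravity method (Corollary 5.1).
3. For deterministic methods, $n\ge8$ and $\varepsilon\le1/12$, the trade-off is determined up to powers of $\ln(\kappa/\varepsilon)$. It has a jump: allowing fewer than about $\min\{n,\varepsilon^{-2/3}\}$ infeasible evaluations is essentially no better than allowing none (Theorem 5.2).

Methods without infeasible evaluations include the moving balls method of Auslender, Shefi and Teboulle [1]. For noisy data, they are studied under the name of safe optimization, see Usmanova, Krause and Kamgarpour [18], Usmanova et al. [17] and Usmanova and Levy [19]. These papers give upper bounds, and [17] points out the lack of a lower bound for unknown constraints. The classical lower bounds [13] do not distinguish feasible from infeasible evaluations. We know of no earlier result on the trade-off for problem (1.1).

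Several known ideas enter the proofs. The method uses the entropic barrier of Bubeck and Eldan [4]. Gaussian weights were used to stabilize centroids by Bubeck et al. [5]. Counting deep cuts by an inflated localization set follows Liu, Paes Leme and Schneider [10], see also Gollapudi et al. [7]. The first lower bound adapts the nested intervals of [13], whose distributional analysis is due to Braun, Guzmán and Pokutta [3]. The second starts from Nemirovski's function with offsets [12], which also gives the exponent $2/3$ for ball oracles, see Carmon et al. [6].

Chapter 2 fixes the model. Chapter 3 presents the method, and Chapter 4 the lower bounds. The main theorems follow in Chapter 5.

## 2. BASIC THEORY

Norms are Euclidean, and $c,C$ denote positive absolute constants whose values may change. Throughout, $\kappa\ge1$, $0<\varepsilon\le1/8$, and

$$L:=\ln(\kappa/\varepsilon),\qquad M:=\min\{n,\varepsilon^{-2/3}\}.$$

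**Definition 1.** *Problem (1.1) is admissible if*

1. *$X$ is a compact convex subset of the unit ball with nonempty interior, and $0\in X$;*
2. *$e$ is convex and $\kappa$-Lipschitz on $\mathbb R^n$, and $e(0)\le-1$;*
3. *$f$ and the $c_j$ are convex and subdifferentiable on $F$, with $0\le f\le1$ and $c_j\le1$ there;*
4. *an optimal solution $x^\star$ exists, with value $f^\star$.*

*A point $x\in F$ is an $\varepsilon$-solution if $f(x)\le f^\star+\varepsilon$ and $c_j(x)\le\varepsilon$ for all $j$.*

A method knows $\kappa$, $\varepsilon$ and $X$. An *evaluation* at $x\in X$ returns the value and some subgradient of $e$. It is *infeasible* if $e(x)>0$. Otherwise, it also returns values and subgradients of $f$ and the $c_j$.

**Definition 2.** *Consider methods with at most $N$ evaluations. We denote by $k_{\rm det}(N)$ the least worst-case number of infeasible evaluations of a deterministic method that returns an $\varepsilon$-solution of every admissible problem. For randomized methods, $k_{\rm ran}(N)$ is defined likewise, with the expected number of infeasible evaluations and success probability at least $2/3$ on each problem.*

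Clearly $k_{\rm ran}\le k_{\rm det}$.

Let $\mu$ be a log-concave density, not necessarily normalized, whose Laplace transform is finite everywhere. We define

$$I_\mu(z):=\sup_v\left\{v^Tz-\ln\int\exp(v^Ty)\,\mu(y)\,dy\right\}.$$

This function is convex and lower semicontinuous. By Jensen's inequality, every probability density $\pi$ with mean $z$ satisfies

$$I_\mu(z)\le\int\pi\ln(\pi/\mu).\tag{2.1}$$

We use three published results, see Barndorff-Nielsen [2, Chapter 9], Lovász and Vempala [11] and Šidák [15], respectively.

**Lemma 2.1.**

1. *$I_\mu$ is finite exactly on the interior of the support of $\mu$, and is differentiable there. The supremum is attained at $v=\nabla I_\mu(z)$, and $z$ is the centroid of $\exp(v^Ty)\mu(y)$.*
2. *A halfspace containing the centroid of a log-concave density has at least the fraction $\exp(-1)$ of its mass.*
3. *Under a centered Gaussian distribution, the probability of an intersection of symmetric slabs is at least the product of their probabilities.*

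## 3. A CUTTING PLANE METHOD WITH FEW INFEASIBLE EVALUATIONS

### 3.1 Notation and Algorithm

We fix a level $t\in[0,1]$, to be adjusted later by bisection, and set $\varphi:=\max\{f-t,c_1,\dots,c_{m_c}\}$. The method moves in the convex set

$$G:=\{(y,\delta)\mid y\in X,\ \varepsilon\le\delta\le1,\ e(y)+\delta\le0,\ \varphi(y)\le2\delta\}.$$

We call $\delta$ the *height*. The point $o:=(0,1)$ lies in $G$, and the aim is to reach height $3\varepsilon$.

If an evaluated point $(y',\delta')$ is not in $G$, we define an affine function by

$$\psi(y,\delta):=\begin{cases}e(y')+g^T(y-y')+\delta, & \text{if } e(y')+\delta'>0,\\ \varphi(y')+g^T(y-y')-2\delta, & \text{otherwise,}\end{cases}\tag{3.1}$$

where $g$ is the corresponding subgradient. Then $\psi\le0$ on $G$ and $\psi(y',\delta')>0$.

The method keeps two localization sets. The set $Q_1$ accounts for the infeasible evaluations, and $Q_2$ for all cuts. Let $\mu_1$ be the density of $\mathcal N(0,I/n)$ restricted to $Q_1$. Let $\mu_2$ be the uniform probability density of $X$ restricted to $Q_2$. Neither is renormalized. For a parameter $J\ge1$ we define

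$$\beta:=nL,\qquad L_1:=1+\ln(1+4J^2/n),\qquad\Lambda:=L/L_1,$$

$$\Phi(y):=\beta\|y\|^2+\Lambda I_{\mu_1}(y)+I_{\mu_2}(y)\ \ge\ 0.\tag{3.2}$$

The minimizer $z$ of $\Phi$ is the *center*. By Lemma 2.1, it is a common centroid of exponentially tilted versions of both densities. One point can therefore serve both counts.

We use two parameter choices:

- **(A)** $\tau=1$, $\sigma=\min\{1,\varepsilon J/\kappa\}$ and $\rho=\infty$.
- **(B)** $\tau\in\{1,\varepsilon^{2/3}\}$, $\sigma=1/(3\kappa)$, $\rho=\varepsilon/(2\tau)$ and $J=1$.

**Algorithm 1.**

*Step 0:* Set $u:=o$, $Q_1:=\mathbb R^n$, $Q_2:=X$ and $S:=\lceil\sigma^{-1}\ln(1/(\tau\varepsilon))\rceil$. Compute $z$.

*Step 1:* Start a *pass* with $w:=o$ and $\bar z:=z$.

*Step 2:* Form the target $p:=(1-\tau)u+\tau(z,\varepsilon)$ and the trial point $w'=(y',\delta'):=(1-\sigma)w+\sigma p$. Evaluate at $y'$. If $w'\notin G$, goto Step 4.

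*Step 3:* Accept the step, $w:=w'$. If the pass has fewer than $S$ accepted steps, goto Step 2. Otherwise set $u:=w$. If the height of $u$ is at most $3\varepsilon$, STOP with success. Else goto Step 1.

*Step 4:* Make a *cut* by intersecting $Q_2$ with $H:=\{y\mid\psi(y,\varepsilon)\le0\}$. If the evaluation was infeasible, also intersect $Q_1$ with $\{y\mid g^T(y-z)\le0\}$.

*Step 5:* If $\inf\Phi>3\beta$, STOP with failure. Otherwise compute the new center $z$. If $\|z-\bar z\|>\rho$, abandon the pass and goto Step 1. Else goto Step 2.

### 3.2 Preliminary Results

The first lemma shows that a short step into the infeasible region produces a deep cut at the center.

**Lemma 3.1.** *In Step 4, $z\notin H$. Under (A), every infeasible evaluation gives $\operatorname{dist}(z,H)\ge1/J$. Under (B), no evaluation is infeasible.*

*Proof.* Since $u,w\in G$, we have $0<\psi(w')\le\sigma\tau\,\psi(z,\varepsilon)$. At an infeasible evaluation, $\psi(w')>\delta'\ge\varepsilon$ and $0<\|g\|\le\kappa$. Under (A), the distance is therefore at least $\varepsilon/(\sigma\kappa)\ge1/J$.

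After $j$ accepted steps of a pass,

$$w=\alpha o+(1-\alpha)\bar p,\qquad\alpha=(1-\sigma)^j,\tag{3.3}$$

where $\bar p$ is a convex combination of the targets of the pass. Write $w=(y,\delta)$, so that $\delta\ge\max\{\alpha,\varepsilon\}$. Under (B), two targets of one pass differ by at most $2\rho\tau=\varepsilon$. Hence

$$\|y'-y\|\le\sigma(2\alpha+\varepsilon)\le\delta/\kappa,$$

and $e(y')\le e(y)+\delta\le0$. □

**Lemma 3.2.** *Let $\Phi^+$ be the function (3.2) after a cut at center $z$. Let $\chi=1$ if the evaluation was infeasible, and $\chi=0$ otherwise. Then for all $y$*

$$\Phi^+(y)\ge\Phi(z)+\beta\|y-z\|^2+0.45\,(1+\Lambda\chi).\tag{3.4}$$

*The same inequality holds after any further cuts.*

*Proof.* Let $v_i:=\nabla I_{\mu_i}(z)$. Optimality of $z$ gives $2\beta z+\Lambda v_1+v_2=0$. If $Q_i$ is cut, then by Lemmas 2.1 and 3.1 the integral of $\exp(v_i^Ty)\mu_i(y)$ is multiplied by at most $1-\exp(-1)<\exp(-0.45)$. Using $v_i$ in the supremum, we get

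$$I_{\mu_i^+}(y)\ge I_{\mu_i}(z)+v_i^T(y-z)+0.45.$$

If $Q_i$ is not cut, this holds without the last term. We add these inequalities, with their weights, to

$$\beta\|y\|^2=\beta\|z\|^2+2\beta z^T(y-z)+\beta\|y-z\|^2.$$

The linear terms cancel, which gives (3.4). Further cuts only increase $\Phi$. □

**Lemma 3.3.** *If $t\ge f^\star$, Algorithm 1 does not stop with failure.*

*Proof.* We have $\varphi(x^\star)\le0$ and $X/\kappa\subset F$. By convexity, every point of

$$Z:=(1-2\varepsilon)x^\star+\varepsilon\cdot0+\varepsilon\,X/\kappa$$

satisfies $e\le-\varepsilon$ and $\varphi\le2\varepsilon$. Thus $Z\times\{\varepsilon\}\subset G$, and $Z$ lies in every halfspace $H$. Let $z^\star$ be the centroid of $Z$. Inequality (2.1) for the uniform density of $Z$ gives $I_{\mu_2}(z^\star)\le nL=\beta$.

Suppose that there have been $k$ infeasible evaluations, with normalized subgradients $g_1,\dots,g_k$. By Lemma 3.1, $Q_1$ contains

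$$A:=\{y\mid|g_j^T(y-z^\star)|\le1/J,\ j=1,\dots,k\}.$$

Let $s:=\min\{1/(2J),n^{-1/2}\}$. By Lemma 2.1, $A$ has probability at least $\exp(-k/20)$ under $\mathcal N(z^\star,s^2I)$. Let $\pi$ be this distribution conditioned on $A$. Its mean is $z^\star$ by symmetry, so (2.1) gives

$$I_{\mu_1}(z^\star)\le\frac k{20}-n\ln(s\sqrt n)+\frac n2\|z^\star\|^2+\frac{n-s^{-2}}2\,\mathbb E_\pi\|y-z^\star\|^2\le\frac k{20}+\frac{nL_1}2.$$

Together with Lemma 3.2, we obtain

$$0.45\,\Lambda k\le\inf\Phi\le2.5\,\beta+\Lambda k/20.$$

Hence $\Lambda k\le6.25\,\beta$ and $\inf\Phi<3\beta$. □

### 3.3 Complexity Theorem

**Theorem 3.1.** *An $\varepsilon$-solution of every admissible problem can be found deterministically in either of the following ways.*

1. *For any $J\ge1$, with at most $C\ln(1/\varepsilon)\,\Gamma(J)$ infeasible evaluations and a total of at most*

$$C\ln(1/\varepsilon)\left(nL+\frac{\kappa\ln(1/\varepsilon)}{\varepsilon J}\right)\tag{3.5}$$

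*evaluations.*

2. *With no infeasible evaluation and a total of at most $C(n+\kappa M)L^3$.*

*Proof.* We first bound one run, at any level $t$. Except possibly after the last cut, $0\le\inf\Phi\le3\beta$. By (3.4), there are at most $1+7nL$ cuts, and at most $1+7nL_1$ of them come from infeasible evaluations.

An infeasible evaluation also moves the center by at least $1/J$, because the new center lies in $H$. It thus raises $\inf\Phi$ by at least $\beta/J^2$. The number of infeasible evaluations is therefore at most

$$1+\min\{7nL_1,3J^2\}\le C\,\Gamma(J).$$

By (3.3), a completed pass changes the height $\delta$ of $u$ to at most $(1-\tau)\delta+2\tau\varepsilon$. Hence at most $\lceil\tau^{-1}\ln(1/\varepsilon)\rceil$ passes are completed, and at most one if $\tau=1$.

Each abandoned pass ends with a cut and raises $\inf\Phi$ by at least $\beta\rho^2$. Under (A) there is no abandoned pass. Under (B) there are at most $\min\{7nL,12\tau^2/\varepsilon^2\}$. Every evaluation is either a cut or one of at most $S$ accepted steps of a pass.

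A successful run returns a point of $F$ with $\varphi\le6\varepsilon$. By Lemma 3.3, the run at $t=1$ succeeds, and a failed run proves $t<f^\star$. Bisection with $\lceil\log_2(1/\varepsilon)\rceil$ further runs gives a $7\varepsilon$-solution. We apply this with $\varepsilon/7$ in place of $\varepsilon$. Choice (A) gives the first statement. Choice (B), with the better of the two values of $\tau$, gives the second. □

**Remark.** Suppose that an infeasible evaluation returns only an error message. Then $O(L)$ bisection steps between $w$ and $w'$ find a point with $-\varepsilon/2\le e\le0$. Its linearization (3.1) satisfies $\psi(z,\varepsilon)\ge\varepsilon/(2\sigma)$. After halving $\sigma$ in (A), the analysis applies again, with $O(L)$ additional evaluations for each infeasible trial point.

## 4. LOWER BOUNDS

In this chapter $m_c=0$, the objective is affine, and points are written as $v=(t,x)\in\mathbb R\times\mathbb R^{n-1}$.

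### 4.1 Randomized Methods

We hide many linear constraints at random distances from the starting point. A successful method must meet a constant fraction of them. With a small budget, it is unlikely to meet one without overshooting it.

**Theorem 4.1.** *Let $n\ge2$, $\varepsilon\le1/8$ and $1\le N\le10^{-4}\kappa$. Then*

$$k_{\rm ran}(N)\ge c\,\Gamma(\kappa/N).$$

*This remains true if $\nabla e$ is required to be $\kappa^2$-Lipschitz.*

*Proof.* Let $J_0:=\kappa/(384N)\ge24$, and set

$$K:=\min\{n-1,\lfloor J_0^2/576\rfloor\},\qquad D:=\lfloor\log_{576}(J_0^2/K)\rfloor\ge1.$$

Distinguishing the cases $K<n-1$ and $K=n-1$, we get $KD\ge c\,\Gamma(\kappa/N)$. With $\lambda:=\kappa/\sqrt K$ and $R_l:=48N\cdot2^l$, we also have

$$2R_l\le\lambda\,12^{-l}/4,\qquad l=1,\dots,D.\tag{4.1}$$

*The random problem.* Let $X:=\{\|v\|\le1,\ t\ge0\}$ and $f:=(1-t)/2$. For $i\le K$ and $l\le D$, draw independent uniform signs $s_{il}$ and independent offsets $U_{il}$, uniform on $(R_l,2R_l)$. Define $\gamma_{il}:=\sum_{j\le l}s_{ij}4^{-j}$, with $\gamma_{i0}=0$, and

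$$\begin{aligned}P_{il}(v)&:=\lambda3^{-l}\left[4^{-l}t-2s_{il}\left(\sqrt Kx_i-\gamma_{i,l-1}t\right)\right]-U_{il},\\ A_{il}(v)&:=\lambda3^{-l}\left[4^{-l}t+2\left|\sqrt Kx_i-\gamma_{i,l-1}t\right|\right].\end{aligned}$$

Since $|\gamma_{il}|\le1/3$, each piece $P_{il}$ is $\kappa$-Lipschitz. On $X$, the bracket in $A_{i,l+1}$ is at most three times the bracket in $A_{il}$. Thus $A_{i,l+1}\le A_{il}$, and

$$P_{il'}<A_{il}-2R_l\quad\text{on }X\qquad\text{for }l'>l.\tag{4.2}$$

We set

$$E:=\max\{-1,\max_{i,l}P_{il}\},\qquad e(v):=\min_{v'}\left\{E(v')+\tfrac{\kappa^2}2\|v'-v\|^2\right\}.$$

This Moreau envelope is convex and $\kappa$-Lipschitz, and its gradient is $\kappa^2$-Lipschitz. It satisfies $E-1/2\le e\le E$, so $e(0)\le-1$. The minimum is attained within distance $1/\kappa$ of $v$. Consequently, deleting pieces whose value at $v$ is below $E(v)-2$ does not change $e$ near $v$.

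Consider the point of $X$ with $t=1/2$, $x_i=\gamma_{iD}/(2\sqrt K)$ for $i\le K$, and all other coordinates zero. It is feasible, since $s_{il}(\gamma_{iD}-\gamma_{i,l-1})\ge\frac23 4^{-l}$. Every $\varepsilon$-solution therefore has $t\ge1/4$.

*One piece.* Let $\mathcal B_{il}$ be the event that $P_{il}$ is the unique largest piece at some infeasible evaluation. We show that it has probability at least $1/12$.

Condition on the random choices of the method and on all data except $(s_{il'},U_{il'})$, $l'\ge l$. Let $\tilde E$ be $E$ with the pieces $P_{il'}$, $l'\ge l$, deleted. Both $\tilde E$ and $A_{il}$ are now fixed. Run the method on the envelope of $\tilde E$. This gives fixed points $v_1,\dots,v_m$, $m\le N+1$, of which the last is the output.

Let $j^\star$ be the first index with

$$A_{il}(v_j)-2R_l\ge\tilde E(v_j)-2,\tag{4.3}$$

and let $j^\star:=m$ if there is none. With probability at least $1/2$, the sign $s_{il}$ makes the brackets of $P_{il}$ and $A_{il}$ agree at $v_{j^\star}$. In that case

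$$P_{il}(v_{j^\star})>A_{il}(v_{j^\star})-2R_l.\tag{4.4}$$

Except with probability $4m/R_l\le1/12$, the offset $U_{il}$ gives

$$|P_{il}(v_j)-\tilde E(v_j)|>2\qquad\text{for all }j.\tag{4.5}$$

Assume (4.4) and (4.5). By (4.2), the pieces $P_{il'}$, $l'>l$, lie below $\tilde E-2$ at $v_j$ for $j<j^\star$, and below $P_{il}$ at $v_{j^\star}$. There are two cases.

- Some first index $j\le j^\star$ has $P_{il}(v_j)>\tilde E(v_j)+2$. At the earlier points, all deleted pieces lie below $\tilde E-2$. The run on the true problem therefore also reaches $v_j$. There $P_{il}$ is the unique largest piece and exceeds $1$, so $v_j$ is infeasible. Either $\mathcal B_{il}$ occurs, or $v_j$ is the output and the method fails.
- There is no such index. By (4.4) and (4.5), inequality (4.3) fails at $j^\star$. Hence $j^\star=m$, and the two runs have the same output $v_m$. If its coordinate $t$ is at least $1/4$, then $A_{il}(v_m)\ge2R_l$ by (4.1). This gives $\tilde E(v_m)>2$, so $v_m$ is infeasible. If $t<1/4$, it is not an $\varepsilon$-solution either. The method fails.

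We remove the conditioning. Failure has probability at most $1/3$, so

$$\mathbb P(\mathcal B_{il})\ge\tfrac12-\tfrac1{12}-\tfrac13=\tfrac1{12}.$$

Different pieces account for different evaluations. The expected number of infeasible evaluations, averaged over the random problem, is thus at least $KD/12$. □

### 4.2 Dependence on the Accuracy

A method may make far more than $n$ evaluations, so the next hidden direction cannot be chosen orthogonal to all of them. The following lemma provides a substitute.

**Lemma 4.1.** *Let $(b_j,x_j)$, $j=0,\dots,m$, satisfy $b_j>0$ and $x_0=0$, where $m\ge1$. Suppose that each point with $j\ge1$ lies within distance $\eta b_j$ of the convex cone generated by its predecessors. For $0<d\le1$, some set of at most $16\eta m\ln(8m)/d$ of the $x_j$ spans a subspace $U$ with*

$$\operatorname{dist}(x_j,U)\le d\,b_j\qquad\text{for all }j.$$

*Proof.* Let $a:=2\ln(8m)/d$ and $q:=4a\eta$. If $q\ge1$, take all points. Otherwise mark each index $j\ge1$ independently with probability $q$. Let $d_jb_j$ be the distance of $x_j$ from the span of the marked $x_i$, $i\le j$.

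Write $(b_j,x_j)$ as $\sum_{i<j}\alpha_i(b_i,x_i)$, with $\alpha_i\ge0$, plus an error of norm at most $\eta b_j$. The weights $\pi_i:=\alpha_ib_i/((1+\eta)b_j)$ sum to at most one. We assign the remaining weight to index $0$, where $d_0=0$. Then

$$1+d_j\le(1+\eta)\sum_{i<j}\pi_i(1+d_i).$$

If $j$ is marked, then $d_j=0$. By convexity, independence and $(1+\eta)^a\le1+q/2$,

$$\mathbb E(1+d_j)^a\le q+(1-q/2)\max_{i<j}\mathbb E(1+d_i)^a.$$

By induction, all these moments are at most $2$. Some $d_j$ exceeds $d$ with probability at most $2m(1+d)^{-a}\le1/4$. More than $2qm$ indices are marked with probability at most $1/2$. Hence some marking avoids both events. □

**Theorem 4.2.** *Let $n\ge8$, $\varepsilon\le1/12$ and $N\ge n$. If $k:=k_{\rm det}(N)\le n/8$, then*

$$N\ge\frac{c\,\kappa M}{L\sqrt{1+k/M}}.\tag{4.6}$$

*Proof.* We define

$$K:=\left\lfloor\min\{n/8,(12\varepsilon)^{-2/3}\}\right\rfloor\ge M/16,\qquad r:=K^{-3/2}/8\ge3\varepsilon/2,$$

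$$T:=\sqrt{1+k/K},\qquad\lambda:=\kappa/4,\qquad\eta:=3/\lambda,\qquad B:=\left\lfloor\frac{\kappa}{3072\,T\ln(8K\kappa)}\right\rfloor.$$

We show that $N\ge KB$. Since also $N\ge K$, this implies (4.6). Suppose that $N<KB$. Then $B\ge1$, and hence $\lambda\ge28T$ and $3T\eta B\le1/8$.

Put $b:=1/2-t$, $X:=\{\|v\|\le1,\ r\le b\le1/2\}$ and $f:=b$. We treat the output as a last evaluation, and may assume that no point is repeated. The evaluations are divided into at most $K$ blocks of length $B$. We stop early if $k+1$ of them are infeasible.

*The answers.* We maintain a finite list $\mathcal P$ of affine pieces, initially empty. At the end, $e:=2\max\mathcal P$. We also maintain a subspace $V\subset\mathbb R^{n-1}$, initially $\{0\}$, and write $W:=V^\perp$. Orthogonal projections are denoted by $\Pi$. The list of feasible points starts with $v=0$.

At the start of block $i$, choose a subspace $U\subset W$ with $\dim U\le K$ such that

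$$\operatorname{dist}(\Pi_Wx,U)\le b/(16T)\tag{4.7}$$

at all feasible points so far. Its existence is shown below. Choose a unit vector $a_i\in W\cap U^\perp$ and add it to $V$. Set $\omega:=1/8$, and add to $\mathcal P$ the piece

$$p_i:=4r-b-(a_i^Tx+ib)/K.$$

During the block, two kinds of *walls* are available.

- **(I)** $\lambda(\nu_0b+\nu^Tx)-3b$, where $(\nu_0,\nu)\in\mathbb R\times W$ has norm at most one and $\nu_0b+\nu^Tx\le0$ at all feasible points so far. The point $v=0$ forces $\nu_0\le0$.
- **(II)** $\frac{\lambda}{3T}\left(a_i^Tx-Tu^Tx-\omega b\right)-3b$, where $u\in W\cap U^\perp$ is a unit vector.

At an evaluation point, let $h$ be the largest value among $\mathcal P$ and the available walls.

- If $h>0$, we return $2h$ and twice the gradient of a maximizer. We add the point's component $x$ to $V$. If the maximizer is a wall, we add it to $\mathcal P$ and add its vector $\nu$ or $u$ to $V$.
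- If $h\le0$, we answer according to $2\max\mathcal P$, list the point as feasible, and increase $\omega$ by $3T\eta$.

Always $\omega\le1/4$. Moreover, $\dim V+\dim U\le2K+2k+2\le n-2$, so $W\cap U^\perp\ne\{0\}$.

*Feasible points.* At a feasible point, all walls are nonpositive. The walls (I) show that $(b,\Pi_Wx)$ lies within distance $\eta b$ of the cone generated by the projected earlier feasible points. This remains true when $W$ shrinks. Lemma 4.1, with $m\le KB$ and $d=1/(16T)$, therefore provides $U$ in (4.7). If only $v=0$ is listed, take $U=\{0\}$.

The walls (II) show that, with the updated $\omega$,

$$a_i^Tx+T\|\Pi_{W\cap U^\perp}x\|\le\omega b\le b/4.\tag{4.8}$$

It follows that $0\ge p_i\ge4r-9b/4$. In particular,

$$p_i>-3b\qquad\text{and}\qquad b\ge16r/9.\tag{4.9}$$

*Consistency.* We show that a piece added later never exceeds half the value returned at an earlier point $v$ of block $i$.

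Let $v$ be feasible. Every later wall is at most $-3b$ at $v$. For (I) this holds by definition. For (II) it follows from (4.8) within block $i$, and from (4.7) in later blocks. For $i'>i$, (4.7) and (4.8) give $p_{i'}(v)\le p_i(v)$.

Let $v$ be infeasible, with answer $2h>0$. All vectors chosen later are orthogonal to its component $x$. Later walls (I), and walls (II) of later blocks, are thus negative at $v$. Later walls (II) of block $i$ are at most $h$, because $W$ shrinks and $\omega$ grows. It remains to consider

$$p_{i'}(v)=4r-b-i'b/K,\qquad i'>i.$$

If $a_i^Tx\le b$, this is at most $p_i(v)\le h$. Otherwise a wall (II) with $u^Tx\le0$ gives

$$h\ge\frac{\lambda b}{4T}-3b\ge4r\ge p_{i'}(v).$$

All answers are therefore values and subgradients of the final $e$. Each piece is $(\lambda+3)$-Lipschitz and at most $-1/2$ at $v=0$, so the problem is admissible.

*The contradiction.* The method makes at most $k$ infeasible evaluations on this problem, and its output is feasible. So we did not stop early, and $\mathcal P$ contains at most $k$ walls. The vectors $a_i$, $\nu$ and $u$ occurring in $\mathcal P$ are mutually orthogonal. Consider the point with

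$$b=r,\qquad x=\frac1{2\sqrt K}\sum_ia_i+\frac1{2T\sqrt K}\sum u,$$

where the last sum runs over the walls (II) in $\mathcal P$. Since $\|x\|^2\le1/2$, it lies in $X$. Every piece is nonpositive there, so $f^\star\le r$. By (4.9), the output has $f\ge16r/9>f^\star+\varepsilon$, a contradiction. □

## 5. MAIN THEOREMS

**Theorem 5.1.** *For every $\varepsilon\le1/8$ there is a constant $C_\varepsilon$ such that, for $n\ge2$ and positive integers $N$ with $C_\varepsilon n\ln\kappa\le N\le10^{-4}\kappa$,*

$$c\,n\ln\left(1+\frac{\kappa^2}{nN^2}\right)\le k_{\rm ran}(N)\le k_{\rm det}(N)\le C_\varepsilon\,n\ln\left(1+\frac{\kappa^2}{nN^2}\right).$$

*The same bounds hold for the subclass in which $\nabla e$ is $\kappa^2$-Lipschitz.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, apply Theorem 3.1 with $J=a\kappa/N$. Here $a\ge1$ depends only on $\varepsilon$ and is chosen so that the second term of (3.5) is at most $N/2$. The first term is at most $N/2$ if $C_\varepsilon$ is large enough. Finally, $\Gamma(a\kappa/N)\le a^2\Gamma(\kappa/N)$ by concavity of the logarithm. □

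**Corollary 5.1.** *Let $n\ge2$, $\varepsilon\le1/8$, $\kappa\ge\max\{n^2,10^8\}$ and $1\le N\le\sqrt\kappa$. Then $k_{\rm ran}(N)\ge c\,n\ln\kappa$.*

*Proof.* Theorem 4.1 applies, and $\Gamma(\kappa/N)\ge n\ln(\kappa/n)\ge\frac n2\ln\kappa$. □

The center of gravity method uses $O(nL)$ evaluations in total [13]. In the range of Corollary 5.1, and for $\varepsilon\ge1/\kappa$, no method can improve on its worst-case number of infeasible evaluations by more than a constant factor.

**Theorem 5.2.** *Let $n\ge8$, $\varepsilon\le1/12$ and $N\ge CnL^3$.*

1. *If $N\le c\,\kappa M/L$, then*

$$\frac c{L^2}\min\left\{n,\left(\frac\kappa{\varepsilon N}\right)^2\right\}\le k_{\rm det}(N)\le CL^5\min\left\{n,\left(\frac\kappa{\varepsilon N}\right)^2\right\}.$$

2. *If $N\ge C\kappa ML^3$, then $k_{\rm det}(N)=0$.*

*Proof.* The second statement follows from Theorem 3.1. For the upper bound in the first, use Theorem 3.1 with $J=CL^2\kappa/(\varepsilon N)\ge1$, and note that $\Gamma(J)\le\min\{J^2,CnL\}$.

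For the lower bound, we may assume $k:=k_{\rm det}(N)\le n/8$. Let $c_1$ be the constant of (4.6), and choose $c\le c_1/2$. Then

$$1+\frac kM\ge\left(\frac{c_1\kappa M}{NL}\right)^2\ge4.$$

Thus $3M\le k\le n/8$, which forces $M=\varepsilon^{-2/3}$. We obtain

$$k\ge\frac34M\left(\frac{c_1\kappa M}{NL}\right)^2=\frac34\left(\frac{c_1\kappa}{\varepsilon NL}\right)^2.\qquad\square$$

## 6. CONCLUSION AND OUTLOOK

For Lipschitz black-box constraints, infeasible trial points cannot be removed by a better design of the method unless the budget grows in proportion to $\kappa$. At fixed accuracy and within the range of Theorem 5.1, reducing the budget from $\kappa$ to $\kappa/J$ costs $\Theta(\Gamma(J))$ infeasible evaluations. Neither randomization nor a $\kappa^2$-Lipschitz gradient changes this. The result gives a complexity-theoretic reason for the approach of [9], which keeps the feasibility constraints outside the black box.

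Three questions remain open. Theorem 5.2 has logarithmic gaps. Its lower bound uses nonsmooth constraints and covers only deterministic methods, so the dependence on $\varepsilon$ may differ for smooth constraints or randomized methods. Finally, Algorithm 1 requires exact minimizers of (3.2), and an efficient implementation would need an analysis with approximate centers.
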